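# Relative-error testing of halfspaces by shifting the Gaussian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, De, Huang, Nadimpalli, Servedio and Yang [CDHNSY26b] showed that halfspaces over $N(0,I_n)$ are testable to relative error $\varepsilon$ with $O(\varepsilon^{-14}\log^{13}(1/p))$ samples and queries, provided the tester has an accurate estimate of the Gaussian volume $p$ of the input function. Their proof uses a sharp stability theorem for Gaussian isoperimetry. For the case where only a lower bound $p_{\min}\le p$ is known, they gave a different tester, whose complexity grows as $\sqrt n$.

We prove both results by one short argument. Given only $p_{\min}$, our tester makes $O(\varepsilon^{-8}\log^5(1/p_{\min}))$ oracle calls, independent of $n$. It averages random satisfying assignments and adds noise, which lets it query the function under a Gaussian shifted toward the function's centroid. The analysis uses no isoperimetry, noise stability or Hermite analysis, and quotes only textbook inequalities about entropy. The same ingredients give a short proof of the remaining algorithmic theorem of [CDHNSY26b], on sample-based testing with an accurate estimate of $p$.

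## 1 Introduction

In the standard model of property testing, a Boolean function with very few satisfying assignments is close to the constant $0$, so testing it reveals nothing about its structure. The *relative-error* model of [CDHLNSY25] is designed for such functions. For a measurable $f:\mathbb R^n\to\{0,1\}$, let $\mathrm{Vol}(f)=\Pr_{\boldsymbol g\sim N(0,I_n)}[f(\boldsymbol g)=1]$. The Gaussian version of the model has two features.

- Distance is measured at the scale of $f$:
$$\mathsf{rel\text{-}dist}(f,f')=\frac{\Pr_{\boldsymbol g\sim N(0,I_n)}[f(\boldsymbol g)\ne f'(\boldsymbol g)]}{\mathrm{Vol}(f)}.$$
- The tester has two oracles. The oracle $\mathrm{MQ}(f)$ evaluates $f$ at a chosen point, and $\mathrm{SAMP}(f)$ returns a draw from $N(0,I_n)$ conditioned on $f^{-1}(1)$.

A *halfspace* is a function $\mathbf 1\{w\cdot x\ge\theta\}$, with constant functions included. We call $f$ *$\varepsilon$-far* if $\mathsf{rel\text{-}dist}(f,f')\ge\varepsilon$ for every halfspace $f'$. An *$\varepsilon$-tester* accepts halfspaces and rejects $\varepsilon$-far functions, each with probability at least $9/10$.

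**Earlier work on halfspaces.** In the standard model, Gaussian halfspaces are testable with $\mathrm{poly}(1/\varepsilon)$ queries [MORS10, MN15]. Running these testers with error $\varepsilon p$, where $p=\mathrm{Vol}(f)$, gives relative error $\varepsilon$ at a cost polynomial in $1/p$. Over $\{0,1\}^n$, relative-error testing needs $\tilde\Omega(\log n)$ oracle calls [CDHNSY26a].

Over Gaussian space, [CDHNSY26b] gave three testers that are sublinear in $n$ and polylogarithmic in the inverse volume. We use the numbering of the arXiv version. In their statements and ours, $\log(1/p)$ is read as $\max\{1,\ln(1/p)\}$, so that the bounds do not degenerate as $p\to1$.

| Result | Oracles | Information about $p$ | Oracle calls |
|---|---|---|---|
| Theorem 2 | both | estimate within a factor $1+c_1\varepsilon^2/\log^2(1/p)$ | $O(\varepsilon^{-14}\log^{13}(1/p))$ |
| Theorem 3 | SAMP | estimate within a factor $1+c_2\varepsilon^2/\log(1/p)$ | $\tilde O(\varepsilon^{-7}\sqrt n)+O(\varepsilon^{-4}\log^2(1/p))$ |
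| Theorem 4 | both | $p\ge p_{\min}$ | $O\big(\varepsilon^{-2}\sqrt{n\log(1/p_{\min})}+\varepsilon^{-12}\log^6(1/p_{\min})\big)$ |

Here $c_1$ and $c_2$ are small absolute constants.

**The tools behind these results.** The first proof passes between noise sensitivity and surface area using theorems of Ledoux [Led94] and Neeman [Nee14]. It then applies the isoperimetric stability theorem of Barchiesi, Brancolini and Julin [BBJ17]. The second combines a robust level-1 inequality with hypercontractivity. The third avoids [BBJ17], but uses the analysis of the second together with [Led94, Nee14] and Borell's noise stability theorem [Bor85]. All three call a standard-model tester [MORS10, Har19, MN15] when $p$ is large. This paper asks how much of that machinery the problem needs.

### 1.1 Our contributions: One tester for known and unknown volume

We give a single tester that implies both the first and the third result in the table. It is non-adaptive, and one analysis covers all volumes. Throughout, $f:\mathbb R^n\to\{0,1\}$ is measurable, $p=\mathrm{Vol}(f)>0$, and $\varepsilon\in(0,1]$.

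**Theorem 1 (Testing given a lower bound on $p$).** *Given $\mathrm{SAMP}(f)$, $\mathrm{MQ}(f)$, $\varepsilon$, and a number $0<p_{\min}\le p$, the algorithm Shift-Test is an $\varepsilon$-tester for halfspaces. It uses*
$$O\!\left(\frac{\log^5(1/p_{\min})}{\varepsilon^8}\right)\text{ samples}\qquad\text{and}\qquad O\!\left(\frac{\log^2(1/p_{\min})}{\varepsilon^4}\right)\text{ queries.}$$

This implies Theorem 4 of [CDHNSY26b] and removes its dependence on $n$. Taking $p_{\min}=\hat p/2$ gives their Theorem 2, with a weaker hypothesis and smaller exponents:

**Corollary 2 (Testing given an estimate of $p$).** *Given both oracles and an estimate $\hat p\in[p/2,2p]$, halfspaces can be $\varepsilon$-tested with $O(\varepsilon^{-8}\log^5(1/p))$ oracle calls.*

Our last result implies their Theorem 3. Here we keep their statistic and simplify its analysis.

**Theorem 3 (Sample-based testing given an accurate estimate of $p$).** *Given $\mathrm{SAMP}(f)$, $\varepsilon$, and an estimate $\hat p$ with $|\ln(\hat p/p)|\le\varepsilon^2/100$, halfspaces can be $\varepsilon$-tested with $O(\varepsilon^{-2}\sqrt n+\varepsilon^{-4}\log^2(1/p))$ samples and no queries.*

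## 2 Technical overview

### 2.1 Testing with samples and queries: Overview of Theorem 1

Write $p=\Phi(-\theta)$, where $\Phi$ is the standard normal distribution function. Let $\mu$ be the mean of $\mathrm{SAMP}(f)$, which we call the *centroid*. For a halfspace, $\|\mu\|$ equals an explicit increasing function $M(\theta)$. For an $\varepsilon$-far function it is noticeably smaller. This is the robust level-1 inequality of [MORS10, Theorem 26] and [CDHNSY26b, Lemma 28], of which we give a short proof. The natural estimator of $\|\mu\|$, however, takes about $\sqrt n$ samples.

Our main observation is that we can *sample from $N(\mu,I_n)$ without estimating $\mu$*. The average of $m$ samples misses $\mu$ by about $\sqrt{n/m}$, but this error can serve as part of the Gaussian noise. Adding the missing noise gives a point whose distribution is within total variation distance $\sqrt{\ln(1/p)/(2m)}$ of $N(\mu,I_n)$, in every dimension. Rescaling the average lets us estimate
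$$F(s)=\Pr_{\boldsymbol g\sim N(0,I_n)}[f(\boldsymbol g+s\mu)=1],\qquad 0<s\le 1.$$

If $p$ is known, the single value $F(1)$ suffices. A halfspace has $F(1)=\Phi(M(\theta)-\theta)$. By the Neyman–Pearson argument, every function has $F(1)\le\Phi(\|\mu\|-\theta)$, which is smaller when $f$ is far.

If $p$ is unknown, we estimate $F$ at two points and ask whether a halfspace with some threshold $t$ explains both values. Suppose $f$ is far. The small value of $F(1)$ forces $t>\theta$, because $M(t)-t$ is decreasing. The slope of $\Phi^{-1}\circ F$ is at most $\|\mu\|<M(\theta)$, which forces $t<\theta$. So no threshold fits.

**Related ideas.** The strategy of handling unknown volume by opposing two extremal properties comes from [CDHNSY26b], where the properties are level-1 weight and noise sensitivity. Applying $\Phi^{-1}$ to a Gaussian average of $f$ is a standard device in Gaussian geometry (see [MN15]), and [CFHS26] use it for distribution-robust halfspace testing. Recentering a Gaussian near a rare example is used in [DKM24] to learn biased halfspaces. Averaging Gaussian samples and adding noise is used in [GHKM23] for private sampling. Our analysis of that operation for conditioned samples follows the entropic approach to the central limit theorem [Bar86].

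### 2.2 Testing with samples alone: Overview of Theorem 3

Following [CDHNSY26b], who adapt [DNS23, DLNS24], we estimate $\|\mu\|^2$ by the inner product of two independent sample means. Its variance is governed by the covariance matrix of $\mathrm{SAMP}(f)$. The relative entropy of $\mathrm{SAMP}(f)$ from the standard Gaussian is exactly $\ln(1/p)$, and this controls all the eigenvalues of that matrix at once.

## 3 Preliminaries

Random variables are in boldface, and $\boldsymbol g$ always denotes a draw from $N(0,I_n)$. We write $\varphi=\Phi'$, and $\mathrm{Vol}(A)$ for the Gaussian measure of a set $A$. As above, $\mu$ is the centroid of $f$, and $\theta=-\Phi^{-1}(p)$ when $p<1$. An $\varepsilon$-far function has $p<1$, since the constant $1$ is a halfspace.

**The one-dimensional Gaussian.** For $\boldsymbol z\sim N(0,1)$ and $t\in\mathbb R$, define
$$M(t)=\mathbf E[\boldsymbol z\mid \boldsymbol z\ge t]=\frac{\varphi(t)}{\Phi(-t)},\qquad r(t)=M(t)-t.$$
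Both are positive. If $\|w\|=1$, the halfspace $\mathbf 1\{w\cdot x\ge t\}$ has centroid $M(t)w$. Define $V:(0,1]\to\mathbb R$ by $V(\Phi(-t))=M(t)^2$ and $V(1)=0$.

**Fact 4.**

1. *$M$ is strictly increasing and $r$ is strictly decreasing.*
2. *$|V(q)-V(q')|\le2|\ln(q/q')|$ for all $q,q'\in(0,1]$. In particular, $M(\theta)^2\le2\ln(1/p)$.*
3. *For every $t$, we have $\varphi\ge\min\{1,M(t)\}/20$ on the interval $[-2,r(t)]$.*

*Proof.* Differentiation gives $M'=Mr>0$. Integration by parts gives $\mathbf E[\boldsymbol z^2\mid\boldsymbol z\ge t]=1+tM(t)$, so $1-M(t)r(t)=\mathbf{Var}[\boldsymbol z\mid\boldsymbol z\ge t]>0$. Thus $0<M'=Mr<1$, which proves item 1.

The function $u(t)=\ln(1/\Phi(-t))$ has $u'=M$, so $d(M^2)/du=2M'\in(0,2)$. Both $u$ and $M$ tend to $0$ as $t\to-\infty$. This proves item 2.

For item 3 it suffices to check the endpoints, and $\varphi(\pm2)>1/20$. If $t\ge0$, then $0<r(t)\le r(0)=\sqrt{2/\pi}<2$. If $t<0$, we use $r^2-t^2=2Mr-M^2<2$ to get
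$$\varphi(r(t))\ge\frac{\varphi(t)}{e}=\frac{M(t)\Phi(-t)}{e}\ge \frac{M(t)}{2e}.\qquad\square$$

**Entropy.** We only need entropies of random vectors in $\mathbb R^n$ with bounded density and finite second moment. For such $\boldsymbol X$, the differential entropy $\mathrm{ent}(\boldsymbol X)$ is finite, and the relative entropy from $N(0,I_n)$ is
$$D(\boldsymbol X)=-\mathrm{ent}(\boldsymbol X)+\tfrac12\mathbf E\|\boldsymbol X\|^2+\tfrac n2\ln(2\pi)\ \ge 0.\tag{1}$$
The following three inequalities are the only results we quote. The last is needed only for Theorem 3.

- *Pinsker's inequality* [CT06, Lemma 11.6.1]: $d_{\mathrm{TV}}(\boldsymbol X,\boldsymbol g)\le\sqrt{D(\boldsymbol X)/2}$.
- *The Shannon–Stam entropy power inequality* [CT06, Theorem 17.7.3]: for independent $\boldsymbol X$ and $\boldsymbol Y$,
$$e^{2\,\mathrm{ent}(\boldsymbol X+\boldsymbol Y)/n}\ge e^{2\,\mathrm{ent}(\boldsymbol X)/n}+e^{2\,\mathrm{ent}(\boldsymbol Y)/n}.$$
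- *Gaussians maximize entropy* [CT06, Theorem 8.6.5]: if $\boldsymbol X$ has covariance $\Sigma$, then $\mathrm{ent}(\boldsymbol X)\le\frac12\ln((2\pi e)^n\det\Sigma)$.

We use the second in a standard linear form. If $\boldsymbol X_1,\dots,\boldsymbol X_k$ are independent with mean zero, and $a_1,\dots,a_k>0$ satisfy $\sum_i a_i^2=1$, then
$$D\Big(\sum_i a_i\boldsymbol X_i\Big)\le\sum_i a_i^2D(\boldsymbol X_i).\tag{2}$$
Indeed, $\mathrm{ent}(a\boldsymbol X)=\mathrm{ent}(\boldsymbol X)+n\ln a$, so the entropy power inequality and concavity of the logarithm give $\mathrm{ent}(\sum a_i\boldsymbol X_i)\ge\sum a_i^2\,\mathrm{ent}(\boldsymbol X_i)$. Also $\mathbf E\|\sum a_i\boldsymbol X_i\|^2=\sum a_i^2\,\mathbf E\|\boldsymbol X_i\|^2$. Substituting into (1) gives (2).

Finally, $\boldsymbol x\sim\mathrm{SAMP}(f)$ has density $f/p$ with respect to $N(0,I_n)$, so $D(\boldsymbol x)=\ln(1/p)$. Centering preserves entropy and lowers the second moment by $\|\mu\|^2$. Hence
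$$0\le D(\boldsymbol x-\mu)=\ln(1/p)-\tfrac12\|\mu\|^2.\tag{3}$$

## 4 Testing via shifted Gaussians: Proof of Theorem 1

Recall that $F(s)=\Pr[f(\boldsymbol g+s\mu)=1]$. When $p<1$ we have $0<F(s)<1$, because translates of the Gaussian measure have the same null sets. In that case we put $h(s)=\Phi^{-1}(F(s))$, so $h(0)=-\theta$. For the halfspace $\mathbf 1\{w\cdot x\ge t\}$ with $\|w\|=1$, the function $h$ is the line
$$\ell_t(s):=sM(t)-t=r(t)-(1-s)M(t).\tag{4}$$

### 4.1 Structural ingredients

We first show that a far function has a short centroid.

**Lemma 5 (Centroid gap).** *If $f$ is $\varepsilon$-far, then $\displaystyle\|\mu\|\le M(\theta)-\frac{\varepsilon^2}{8M(\theta)}$.*

*Proof.* Choose a unit vector $w$ with $w\cdot\mu=\|\mu\|$. The sets $A=f^{-1}(1)$ and $H=\{x:w\cdot x\ge\theta\}$ both have volume $p$. So $A\setminus H$ and $H\setminus A$ have the same volume $d$, and $d\ge\varepsilon p/2$. With $\boldsymbol Z=w\cdot\boldsymbol g-\theta$,
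$$p\,(M(\theta)-\|\mu\|)=\mathbf E\big[\boldsymbol Z\,(\mathbf 1_H(\boldsymbol g)-\mathbf 1_A(\boldsymbol g))\big]=\mathbf E\big[|\boldsymbol Z|\,\mathbf 1_{A\triangle H}(\boldsymbol g)\big].$$
Let $B=H\setminus A$ if $\theta\ge0$, and $B=A\setminus H$ otherwise. When $\boldsymbol g\in B$, the variable $\boldsymbol Z$ lies in a fixed half-line starting at $0$ on which its density is at most $\varphi(\theta)$. Thus $\Pr[\boldsymbol g\in B,\ |\boldsymbol Z|>u]\ge d-u\varphi(\theta)$ for all $u\ge0$. Integrating over $0\le u\le d/\varphi(\theta)$ gives
$$p\,(M(\theta)-\|\mu\|)\ge\frac{d^2}{2\varphi(\theta)}=\frac{d^2}{2pM(\theta)}\ge\frac{\varepsilon^2p}{8M(\theta)}.\qquad\square$$

The next lemma is the Gaussian shift inequality (see [KL98]), with the usual Neyman–Pearson proof.

**Lemma 6 (Slope bound).** *If $p<1$ and $s\le s'$, then $h(s')-h(s)\le(s'-s)\|\mu\|$.*

*Proof.* Let $v=(s'-s)\mu$, which we may assume is nonzero. The function $k(x)=f(x+s\mu)$ and the set $H=\{x:v\cdot x/\|v\|\ge-h(s)\}$ both have volume $F(s)$. The density of $\boldsymbol g+v$ with respect to $N(0,I_n)$ is $\rho(x)=e^{v\cdot x-\|v\|^2/2}$. If $c$ is its value on the boundary of $H$, then $(\rho-c)(\mathbf 1_H-k)\ge0$ pointwise. Taking expectations,
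$$\Phi(h(s'))=\mathbf E[\rho(\boldsymbol g)k(\boldsymbol g)]\le\mathbf E[\rho(\boldsymbol g)\mathbf 1_H(\boldsymbol g)]=\Phi(h(s)+\|v\|).\qquad\square$$

### 4.2 The algorithmic ingredient

**Lemma 7 (Sampling a shifted Gaussian).** *Let $0<s\le1$ and $m\ge2$. Draw $\boldsymbol x^{(1)},\dots,\boldsymbol x^{(m)}\sim\mathrm{SAMP}(f)$ and $\boldsymbol g$ independently, and set*
$$\boldsymbol y_s=\frac sm\sum_{i=1}^m\boldsymbol x^{(i)}+\sqrt{1-\frac{s^2}m}\;\boldsymbol g.$$
*Then $d_{\mathrm{TV}}(\boldsymbol y_s,N(s\mu,I_n))\le\sqrt{\ln(1/p)/(2m)}$.*

*Proof.* We have
$$\boldsymbol y_s-s\mu=\sum_{i=1}^m\frac sm(\boldsymbol x^{(i)}-\mu)+\sqrt{1-\frac{s^2}m}\;\boldsymbol g,$$
and the squares of the $m+1$ coefficients sum to $1$. Since $D(\boldsymbol g)=0$, (2) and (3) give
$$D(\boldsymbol y_s-s\mu)\le m\cdot\frac{s^2}{m^2}\ln(1/p)\le\frac{\ln(1/p)}m.$$
Pinsker's inequality completes the proof. $\square$

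### 4.3 Analysis of Shift-Test

> **Algorithm 1: Shift-Test**
>
> **Input:** $\mathrm{SAMP}(f)$, $\mathrm{MQ}(f)$, $\varepsilon$, and $0<p_{\min}\le p$.
>
> **Output:** "Accept" or "reject".
>
> 1. Let $L=\max\{1,\ln(1/p_{\min})\}$, and set
> $$\delta=\frac1{\sqrt{2L}},\qquad\eta=\frac{\delta^2\varepsilon^2}{1000},\qquad m=\Big\lceil\frac{2L}{\eta^2}\Big\rceil,\qquad Q=\Big\lceil\frac{200}{\eta^2}\Big\rceil.$$
> 2. For each $s\in\{1-\delta,1\}$, query $f$ at $Q$ independent copies of the point $\boldsymbol y_s$ from Lemma 7. Let $\boldsymbol\alpha_s$ be the average of the answers.
> 3. Accept if and only if some $t\in\mathbb R$ with $\delta M(t)\le1$ satisfies
> $$|\boldsymbol\alpha_s-\Phi(\ell_t(s))|\le\eta\quad\text{for both }s\in\{1-\delta,1\}.$$

By Fact 4(1) and (4), both $M(t)$ and $\ell_t(s)$ are monotone in $t$. So Step 3 just checks whether three intervals intersect.

**Correctness analysis.** Below, $s$ ranges over $\{1-\delta,1\}$. Lemma 7 gives $|\mathbf E[\boldsymbol\alpha_s]-F(s)|\le\eta/2$. Since $\mathbf{Var}[\boldsymbol\alpha_s]\le1/(4Q)$, Chebyshev's inequality and a union bound show that, with probability at least $0.99$,
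$$|\boldsymbol\alpha_s-F(s)|\le\eta\quad\text{for both values of }s.\tag{5}$$
We show that the algorithm is correct whenever (5) holds. Note that $\delta M(\theta)\le1$ when $p<1$, by Fact 4(2).

**Claim 8 (Completeness).** *If $f$ is a halfspace and (5) holds, then Shift-Test accepts.*

*Proof.* If $p<1$, then $F(s)=\Phi(\ell_\theta(s))$, so $t=\theta$ passes Step 3. If $f\equiv1$, then $\boldsymbol\alpha_s=1$. In this case every sufficiently negative $t$ passes, since $M(t)\to0$ and $\ell_t(s)\to\infty$ as $t\to-\infty$. $\square$

**Claim 9 (Soundness).** *If $f$ is $\varepsilon$-far and (5) holds, then Shift-Test rejects.*

*Proof.* Put
$$\Delta=\frac{\varepsilon^2}{8M(\theta)},\qquad\lambda=\frac{\delta M(\theta)}{20},\qquad J=[-2,r(\theta)].$$
Since $\delta M(\theta)\le\min\{1,M(\theta)\}$, Fact 4(3) gives $\Phi'\ge\lambda$ on $J$.

Suppose that some $t$ passes Step 3. By (5),
$$|\Phi(h(s))-\Phi(\ell_t(s))|\le2\eta<\frac{\delta^2\varepsilon^2}{320}=\frac{\lambda\delta\Delta}2.\tag{6}$$
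By (4) and $\delta M(t)\le1$, we have $-1\le\ell_t(s)\le r(t)$. Hence $\Phi(h(s))\ge\Phi(-1)-2\eta>\Phi(-2)$. Combining this with Lemmas 6 and 5,
$$-2\le h(s)\le s\|\mu\|-\theta\le r(\theta)-\Delta.\tag{7}$$

*The value at $s=1$ forces $t>\theta$.* Since $\ell_t(1)=r(t)$, (6) and (7) give
$$\Phi(r(t))<\Phi(h(1))+\lambda\Delta\le\Phi(r(\theta)).$$
Thus $r(t)<r(\theta)$, and $t>\theta$ because $r$ is decreasing.

*The slope forces $t<\theta$.* Since $r(t)<r(\theta)$, both $\ell_t(s)$ and $h(s)$ lie in $J$. So (6) gives $|h(s)-\ell_t(s)|<\delta\Delta/2$. By Lemmas 6 and 5 again,
$$\delta M(t)=\ell_t(1)-\ell_t(1-\delta)<h(1)-h(1-\delta)+\delta\Delta\le\delta(\|\mu\|+\Delta)\le\delta M(\theta).$$
Thus $t<\theta$ because $M$ is increasing. This is a contradiction. $\square$

**Complexity analysis.** We have $\eta=\varepsilon^2/(2000L)$. The algorithm therefore makes $2Q=O(L^2/\varepsilon^4)$ queries and draws $2Qm=O(L^5/\varepsilon^8)$ samples. This proves Theorem 1. Corollary 2 follows because $p/4\le\hat p/2\le p$. $\square$

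## 5 Testing from samples alone: Proof of Theorem 3

### 5.1 The covariance of a sample

**Lemma 10.** *The covariance matrix $\Sigma$ of $\mathrm{SAMP}(f)$ satisfies*
$$\|\Sigma\|_{\mathrm{op}}\le2+4\ln(1/p)\qquad\text{and}\qquad\|\Sigma\|_F\le2\sqrt n+4\ln(1/p).$$

*Proof.* Let $\sigma_1,\dots,\sigma_n>0$ be the eigenvalues of $\Sigma$, and let $\boldsymbol x\sim\mathrm{SAMP}(f)$. Since Gaussians maximize entropy, (1) and (3) give
$$\frac12\sum_i(\sigma_i-1-\ln\sigma_i)\le D(\boldsymbol x-\mu)\le\ln(1/p).$$
Put $b_i=\max\{0,\sigma_i-2\}$. Because $\ln\sigma\le\min\{\sigma-1,\sigma/2\}$, we have $\sigma_i-1-\ln\sigma_i\ge b_i/2$. Hence $\sum_ib_i\le4\ln(1/p)$. Both bounds now follow from $\sigma_i\le2+b_i$ and the triangle inequality. $\square$

### 5.2 The tester and its analysis

We may assume $\hat p\le1$, since replacing $\hat p$ by $\min\{\hat p,1\}$ only improves the estimate.

> **Algorithm 2: Centroid-Test**
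>
> **Input:** $\mathrm{SAMP}(f)$, $\varepsilon$, and $\hat p\le1$ with $|\ln(\hat p/p)|\le\varepsilon^2/100$.
>
> **Output:** "Accept" or "reject".
>
> 1. Set $m=\lceil C(\varepsilon^{-2}\sqrt n+\varepsilon^{-4}\log^2(1/\hat p))\rceil$ for a large absolute constant $C$.
> 2. Let $\bar{\boldsymbol x}$ and $\bar{\boldsymbol y}$ be the means of two independent batches of $m$ samples, and let $\boldsymbol T=\bar{\boldsymbol x}\cdot\bar{\boldsymbol y}$.
> 3. Accept if and only if $\boldsymbol T\ge V(\hat p)-\varepsilon^2/16$.

The number of samples is as claimed. For correctness, write $\bar{\boldsymbol x}=\mu+\boldsymbol u$ and $\bar{\boldsymbol y}=\mu+\boldsymbol v$. The vectors $\boldsymbol u$ and $\boldsymbol v$ are independent, with mean zero and covariance $\Sigma/m$. So the three terms on the right of
$$\boldsymbol T-\|\mu\|^2=\mu\cdot\boldsymbol u+\mu\cdot\boldsymbol v+\boldsymbol u\cdot\boldsymbol v$$
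have mean zero and are uncorrelated. By (3), $\|\mu\|^2\le2\ln(1/p)$. Together with Lemma 10, this gives
$$\mathbf{Var}[\boldsymbol T]=\frac{2\mu^\top\Sigma\mu}m+\frac{\|\Sigma\|_F^2}{m^2}=O\Big(\frac{\log^2(1/p)}m+\frac n{m^2}\Big).$$

For $C$ large enough, Chebyshev's inequality gives $|\boldsymbol T-\|\mu\|^2|\le\varepsilon^2/50$ with probability at least $0.99$. By Fact 4(2), $|V(\hat p)-V(p)|\le\varepsilon^2/50$. So with this probability, $V(\hat p)-\boldsymbol T$ is within $\varepsilon^2/25$ of $V(p)-\|\mu\|^2$. Assume that this holds.

- If $f$ is a halfspace, then $\|\mu\|^2=V(p)$. The algorithm accepts, since $1/25<1/16$.
- If $f$ is $\varepsilon$-far, Lemma 5 gives $\|\mu\|^2\le M(\theta)\|\mu\|\le V(p)-\varepsilon^2/8$. The algorithm rejects, since $1/8-1/25>1/16$.

This proves Theorem 3. $\square$
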